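# On the regions of attraction of gradient flow dynamics for low-rank matrix approximation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the gradient flow for approximating a matrix by a product $XY^T$ of factors with $k$ columns. The imbalance $B=X^TX-Y^TY$ is conserved. For $k=1$, a hyperplane is known to split each of its level sets into two regions of attraction. We extend this result to every $k$ and every $B$. On each level set, including the singular ones, almost every trajectory converges to a global minimizer. The only exception is a balanced factorization of an invertible matrix. The underlying saddle-avoidance result holds for every smooth loss. Under a spectral gap, we determine the topology of the regions of attraction and give an explicit determinant test for membership. The test is exact when $B$ is a multiple of the identity. For generic matrices and $2\le k\le\min(m,n)-2$, no finite analytic test is exact for any other $B$.**

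## I. Introduction

Factorized models arise in matrix completion, matrix sensing, and the training of linear neural networks. Their objectives are nonconvex, so the outcome of a gradient method depends on its initialization. The initialization also fixes the imbalance $B$ between the factors, which gradient flow conserves [2]. Global behavior is therefore decided separately on each level set $\mathcal S_B$ of the imbalance.

Mohammadi, Razaviyayn, and Jovanović [1, Theorem 4] settled the rank-one case. Each level set contains two minimizers, whose regions of attraction are its intersections with two open half spaces. They left higher ranks and incomplete data for future work.

For higher ranks, almost every point of the whole state space converges to a minimizer [3], [4]. This gives no information about a prescribed $B$. Singular $B$ is the difficult case, because rank-deficient saddles lie at singular points of $\mathcal S_B$, where the usual strict-saddle argument fails. Such limits have been analyzed for balanced networks with a one-neuron layer [5], [6] and for a different, Riemannian, flow [7].

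When $B=bI$, the dynamics reduce to a Riccati equation [8], [9]. Rank conditions for convergence are known for the related Oja and symmetric flows [10], [11]. For other $B$, the explicit guarantees that we know of require $k\ge\min(m,n)$ [12], [13], small random initialization [14], or a start near a minimizer [15], [16].

In this paper, $B$ is arbitrary.

- Theorem 1 proves almost everywhere convergence on every $\mathcal S_B$, with a single exception. It needs no assumption on the spectrum or on $k$. Its saddle-avoidance part also covers losses with incomplete data.
- Theorems 2 and 3 describe the regions of attraction and contain [1, Theorem 4] as the case $k=1$.
- Theorem 4 identifies the level sets on which an exact formula is possible.

The case $B=bI$ of Theorem 3 can also be derived from [8]–[11]. What that theorem adds is a test for all $B$.

Section II introduces the dynamics, Section III treats almost everywhere convergence, and Section IV treats the regions of attraction.

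## II. Problem formulation

### A. Rank-$k$ matrix approximation problem

Let $M\in\mathbb R^{m\times n}$ have rank $r\geq1$, singular values $\sigma_1\ge\sigma_2\ge\cdots$ (zero beyond $r$), and singular vectors $u_i,v_i$. We study

$$\underset{X\in\mathbb R^{m\times k},\;Y\in\mathbb R^{n\times k}}{\text{minimize}}\quad \tfrac12\|XY^T-M\|_F^2 .\tag{P}$$

In Section III, we also allow any objective $\ell(XY^T)$ with $\ell\in C^\infty$. The gradient flow is

$$\dot Z=\mathcal EZ,\qquad Z:=\begin{bmatrix}X\\Y\end{bmatrix},\qquad \mathcal E:=\begin{bmatrix}0&E\\E^T&0\end{bmatrix},\tag{GD}$$

where $E:=-\nabla\ell(XY^T)$. For (P), $E=M-XY^T$. Bars denote values at an equilibrium point, and $\|\cdot\|$ is the spectral norm. A *strict saddle* is an equilibrium point at which the Hessian has a negative eigenvalue.

### B. Invariant sets

Let $J:=\operatorname{diag}(I_m,-I_n)$ and $\mathfrak g:=\{\Omega\mid\Omega^TJ+J\Omega=0\}$. Since $\mathcal E\in\mathfrak g$, the flow preserves $\ker Z$ and the sets

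$$\mathcal S_B:=\{Z\mid Z^TJZ=B\}.$$

Let $B$ have $n_+$ positive and $n_-$ negative eigenvalues. Then $\mathcal S_B$ is nonempty exactly when $n_+\le m$ and $n_-\le n$. The subspace $Z\ker B$ is isotropic in a space of signature $(m-n_+,n-n_-)$. Hence the largest rank on $\mathcal S_B$ is $\rho:=\min(k,m+n_-,n+n_+)$. The points of rank $\rho$ form an invariant manifold $\mathcal S_B^\circ$, which is open and dense in $\mathcal S_B$.

If $\rho=k$, the normal space of $\mathcal S_B^\circ$ at $Z$ is $\{JZS\mid S=S^T\}$. If $\rho<k$, the map $Z\mapsto\ker Z$ makes $\mathcal S_B^\circ$ a bundle whose fibers are copies of the corresponding manifold with $\rho$ columns. Right multiplication by orthogonal matrices that preserve $B$ gives local trivializations which commute with the flow.

A subset of a manifold is *thin* if countably many $C^1$ hypersurfaces cover it. Thin sets have measure zero. By *almost every* point of $\mathcal S_B$, we mean every point of $\mathcal S_B^\circ$ outside a thin set.

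For (P) and any $b\in\mathbb R$, the dynamics on $\mathcal S_B$ take the form

$$\dot Z=A_bZ-\tfrac12ZZ^TZ+\tfrac12JZ(B-bI),\qquad A_b:=\begin{bmatrix}\frac b2I&M\\M^T&-\frac b2I\end{bmatrix}.\tag{1}$$

For $k=1$ and $b=B$, this is the reduction in [1]. The following facts are standard; cf. [3], [4].

*Lemma 1:* For (P), the following hold.

1. $\|Z(t)\|^2\le R^2:=\|Z(0)\|^2+2\sigma_1$, and $Z(t)$ converges to an equilibrium point.
2. $\|E(t)\|$ is nonincreasing.
3. At an equilibrium point, singular value decompositions of $\bar X\bar Y^T$ and $\bar E$ add up to one of $M$.

*Proof:* By (1) with $b=0$, the norm $s=\|Z\|$ satisfies $\dot s\le(\sigma_1+\|B\|/2)s-s^3/2$ almost everywhere. Since $\|B\|\le\|Z(0)\|^2$, the bound follows. Bounded gradient trajectories of analytic functions converge by Łojasiewicz's theorem [4, Theorem 4].

Next, $\dot E=-XX^TE-EYY^T$, so $E(t)=\Phi_1E(0)\Phi_2^T$ with contractions $\Phi_1,\Phi_2$.

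Finally, $\bar E\bar Y=0$ and $\bar E^T\bar X=0$. Thus $\bar X\bar Y^T$ and $\bar E$ have orthogonal column spaces and orthogonal row spaces. ■

## III. Gradient flow dynamics: convergence on every invariant set

We first isolate the saddles that are not unstable in any direction $\Omega\bar Z$ with $\Omega\in\mathfrak g$. We then exclude them by following the column space of $Z(t)$.

### A. Linearization around the equilibrium points

The Hessian quadratic form at $\bar Z$ in the direction $(\xi,\eta)$ is

$$\nabla^2\ell\,[\xi\bar Y^T+\bar X\eta^T]^2-2\langle\bar E,\xi\eta^T\rangle.\tag{2}$$

If $\bar Z=[\bar Z_1\ \ 0]$, the Hessian is block diagonal. The first block is the Hessian of the narrower problem at $\bar Z_1$. The second is $\Delta\mapsto-\bar{\mathcal E}\Delta$.

*Lemma 2:* Let $\bar Z$ be an equilibrium point for a smooth loss.

1. If $\bar E\ne0$ and $\bar Z$ is not a strict saddle, then $\operatorname{rank}\bar X=\operatorname{rank}\bar Y=k<\min(m,n)$.
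2. If $\bar Z$ is a strict saddle whose unstable subspace is orthogonal to $\mathfrak g\bar Z$, then $\bar E\neq0$ and $\operatorname{rank}\bar Z<\min(k,m,n)$.
3. For (P), every equilibrium point is a global minimizer or a strict saddle.

*Proof:* When $\bar E\ne0$, let $(\sigma,u,v)$ be its leading singular triple.

1\) If $\bar Y\alpha=0$ for a unit vector $\alpha$, the direction $(u\alpha^T,\epsilon v\alpha^T)$ makes (2) equal to $-2\sigma\epsilon+O(\epsilon^2)$. Hence $\bar Y$, and likewise $\bar X$, has rank $k$. Since $u^T\bar X=0$ and $v^T\bar Y=0$, we get $k<\min(m,n)$.

2\) Rotate the columns so that $\bar Z=[\bar Z_1\ \ 0]$, where $\bar Z_1$ has $j$ independent columns. If $\Delta\perp\mathfrak g\bar Z_1$, then $J\Delta\bar Z_1^T$ is symmetric. This forces $\Delta=J\bar Z_1S$ with $S=S^T$. Such a direction is tangent to the curve of equilibria $(\bar X_1e^{tS},\bar Y_1e^{-tS})$, so it lies in the kernel of the Hessian.

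The first block therefore has no negative eigenvalue. The second block must have one, so $j<k$ and $\bar E\ne0$. Part 1, applied to $\bar Z_1$, gives $j<\min(m,n)$.

3\) Suppose that $\bar Z$ is neither. By part 1, $\bar X\bar Y^T$ has rank $k$. By Lemma 1, its $k$th singular value $s$ is less than $\sigma$. Using its singular value decomposition, write $\bar X=U'\Sigma'^{1/2}C$ and $\bar Y=V'\Sigma'^{1/2}C^{-T}$. The direction $(u\,e_k^TC,\ v\,e_k^TC^{-T})$ makes (2) equal to $2s-2\sigma<0$, a contradiction. ■

### B. Tangent vectors along convergent trajectories

Let $E^{cs}(y)$ be the spectral subspace of the linearization at an equilibrium point $y$ for the eigenvalues with nonpositive real part. The center-stable manifold theorem [17, Theorem III.7] provides a neighborhood $U$ of $y$ and a $C^1$ disc $W$ tangent to $E^{cs}(y)$ at $y$. This disc contains every point whose forward trajectory stays in $U$.

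The next lemma adapts the argument of [18] to limits that may lie outside the invariant manifold.

*Lemma 3:* Let $\mathcal N$ be an invariant submanifold, not necessarily closed, of a smooth vector field. The following holds for all $z(0)\in\mathcal N$ outside a thin set. If $z(t)\to\bar z$, $t_i\to\infty$, and $\xi_i\in T_{z(t_i)}\mathcal N$ converge to $\xi$, then $\xi\in E^{cs}(\bar z)$.

*Proof:* Let $\mathcal C_\nu$ be the set of equilibria with $\dim E^{cs}=\nu$. On this set, $E^{cs}$ is continuous. Fix an integer $N\geq 1$. For $y\in\mathcal C_\nu$, shrink $U$ so that $T_xW$ is within $1/N$ of $E^{cs}(y')$ for all $x\in W\cap U$ and $y'\in\mathcal C_\nu\cap U$. Countably many such $U$ cover $\mathcal C_\nu$.

If $x\in\mathcal N\cap W$ and $T_x\mathcal N\not\subset T_xW$, some local defining function of $W$ has nonzero differential on $\mathcal N$ at $x$. These points therefore form a thin set. Discard their preimages under the time-$t$ maps, for all rational $t\ge0$ and all $\nu,N,U$.

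Consider a remaining trajectory with limit $\bar z\in\mathcal C_\nu\cap U$. It eventually lies in $W$, and $T_{z(t)}\mathcal N\subset T_{z(t)}W$ at large rational times. By continuity, unit tangent vectors of $\mathcal N$ at $z(t)$ are within $1/N$ of $E^{cs}(\bar z)$ at all large times. Since $N$ is arbitrary, the claim follows. ■

### C. Almost everywhere convergence

*Theorem 1:* Let $k\ge1$ and let $\mathcal S_B$ be nonempty.

1. Unless $B=0$ and $m=n\le k$, the points of $\mathcal S_B^\circ$ that converge to strict saddles form a thin set, for every smooth loss.
2. For (P), almost every point of $\mathcal S_B$ converges to a global minimizer, unless $B=0$ and $m=n=r\le k$. In that case, a nonempty open subset of $\mathcal S_B^\circ$ does not.

*Proof:* We first reduce to $\rho=k$. If $\rho<k$, then $\rho\ge\min(m,n)$, and a trajectory has the form $[Z'(t)\ \ 0]$ after a rotation, where $Z'$ has $\rho$ columns. If $[\bar Z'\ \ 0]$ is a strict saddle, so is $\bar Z'$. Otherwise the block structure would give $\bar E\ne0$, and Lemma 2 would give $\rho<\min(m,n)$. The local trivializations of Section II-B now give the reduction.

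Let $\rho=k$, and discard the thin set of Lemma 3. Suppose that $Z(t)$ converges to a strict saddle $\bar Z$. The vectors $\Omega Z(t)$, $\Omega\in\mathfrak g$, are tangent to $\mathcal S_B^\circ$, and the linearization is symmetric. Hence part 2 of Lemma 2 applies. After a rotation,

$$Z=[Z_1\ \ Z_2]\to[\bar Z_1\ \ 0],$$

where $\bar Z_1$ has $j<\min(m,n)$ independent columns and $Z_2$ has $d=k-j\ge1$ columns.

Let $w$ be a unit eigenvector of $\bar{\mathcal E}$ with eigenvalue $\sigma>0$. Then $Jw$ has eigenvalue $-\sigma$, and both vectors are orthogonal to $\operatorname{col}\bar Z$.

*Step 1: $\bar E$ has rank one.* For $c\in\mathbb R^d$, the direction $[0\ \ wc^T]$ is unstable. By Lemma 3, its projection onto $T_{Z(t)}\mathcal S_B^\circ$ tends to zero. Thus there are symmetric matrices $S(t)$ with

$$[0\ \ Jwc^T]=ZS+o(1).$$

Let $\Pi(t)$ be the orthogonal projection onto $(\operatorname{col}Z_1)^\perp$. Put $D:=\Pi Z_2$, which has rank $d$. Multiply the last display by $\Pi$ on the left and by $Z^T\Pi$ on the right. Since $\Pi Jw\to Jw$, the matrix $Jw(Dc)^T$ is symmetric up to $o(\|D\|)$. As $c$ is arbitrary,

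$$D=Jw(Jw)^TD+o(\|D\|).\tag{3}$$

This cannot hold for two orthogonal choices of $w$. Hence $\operatorname{rank}\bar E=1$.

*Step 2: $d=1$.* From $\dot\Pi=-\Pi\mathcal E(I-\Pi)-(I-\Pi)\mathcal E\Pi$, we obtain $\frac{d}{dt}D^TD=2D^T\mathcal ED$. By (3),

$$\tfrac d{dt}\log\|D\|_F^2\to-2\sigma.$$

On the other hand, $\frac d{dt}\log\det D^TD$ is twice the trace of the compression of $\mathcal E$ to $\operatorname{col}D$. This is at least $-2\sigma-o(1)$, because $\bar{\mathcal E}$ has only one negative eigenvalue. The inequality $\det D^TD\le\|D\|_F^{2d}$ forces $d=1$. Consequently, $k\le\min(m,n)$ and

$$\operatorname{col}Z(t)\to\bar V:=\operatorname{col}\bar Z\oplus\mathbb RJw.$$

*Step 3: the column space is unstable.* Augment the state with a $k$-dimensional subspace $V$ transported by $\dot z=\mathcal E(Z)z$. (A related extension to rank-deficient points is used in [7].) This is a smooth system on the product of the state space and a Grassmannian. The graph $\{(Z,\operatorname{col}Z)\}$ over $\mathcal S_B^\circ$ is invariant. Apply Lemma 3 to it and discard a second thin set.

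For $\Omega\in\mathfrak g$, the vector field generated by $(e^{s\Omega}Z,e^{s\Omega}V)$ is continuous everywhere and tangent to the graph. Its value at $(\bar Z,\bar V)$ therefore lies in $E^{cs}$.

The tangent vectors $(0,T)$, with $T:\bar V\to\bar V^\perp$ linear, form an invariant subspace of the linearization. On it, $\dot T=\bar{\mathcal E}T-T\bar{\mathcal E}$. Since $\bar{\mathcal E}\succeq0$ on $\bar V^\perp$, the vector $TJw$ grows exponentially unless it is zero. Hence

$$\Omega\in\mathfrak g,\quad\Omega\bar Z=0\quad\Longrightarrow\quad\Omega Jw\in\bar V.$$

For $a\perp J\bar V$, the matrix $\Omega=(wa^T-aw^T)J$ belongs to $\mathfrak g$ and satisfies $\Omega\bar Z=0$ and $\Omega Jw=-a$. Thus $(J\bar V)^\perp\subset\bar V$, and $m+n\le2k$. It follows that $m=n=k$ and $\bar V=(J\bar V)^\perp$. In particular, $B=\bar Z^TJ\bar Z=0$. This proves part 1.

*Step 4: problem (P).* In the case just obtained, $\bar X\bar Y^T$ has rank $n-1$ and $\bar E$ has rank one. Lemma 1 gives $r=n$. Lemmas 1 and 2 now yield the convergence claim in part 2.

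Conversely, let $B=0$ and $m=n=r\le k$. We use the known sign obstruction; cf. [15]. On $\mathcal S_0^\circ$, the factors have rank $n$ and the same kernel, so $XY^T$ is invertible. The nonempty open set where $\det(XY^T)\det M<0$ is therefore invariant. On it, $XY^T$ cannot converge to $M$. ■

## IV. Gradient flow dynamics: regions of attraction

We now restrict attention to (P) and impose the rank-$k$ version of the gap condition in [1].

*Assumption 1:* $\sigma_k>\sigma_{k+1}$.

Let $U_k\Sigma_kV_k^T$ be the truncated singular value decomposition of $M$. The minimizers are

$$X=U_kC,\qquad Y=V_k\Sigma_kC^{-T},\qquad C\in GL(k).\tag{4}$$

By Lemma 1, every other equilibrium point has $\|\bar E\|\ge\sigma_k$. Let $\mathcal M_B$ be the set of minimizers in $\mathcal S_B$. Let $\mathcal R_B^\pm$ be the set of points of $\mathcal S_B$ that converge to a minimizer with $\pm\det C>0$.

### A. Structure of the regions of attraction

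We use the following result [19, Theorem 1]. The basin of a compact, normally hyperbolic, attracting invariant manifold is homeomorphic to its stable vector bundle, by a map that takes stable fibers onto the fibers of the bundle.

*Theorem 2:* Let Assumption 1 hold and let $B$ be any symmetric $k\times k$ matrix.

1. The sets $\mathcal R_B^\pm$ are open in $\mathcal S_B$. They consist exactly of the points whose trajectories enter
$$\mathcal T^\pm:=\{Z\mid\|M-XY^T\|<\sigma_k,\ \pm\det(U_k^TX)>0\}.$$
2. There is a homeomorphism
$$\mathcal R_B^+\cup\mathcal R_B^-\cong O(k)\times\mathbb R^{k(m+n-k)}$$
that takes the region of attraction of each minimizer onto one fiber $\{O\}\times\mathbb R^{k(m+n-k)}$. The sets $\mathcal R_B^\pm$ are the two connected components.
3. Unless $B=0$ and $m=n=k$, almost every point of $\mathcal S_B$ lies in $\mathcal R_B^+\cup\mathcal R_B^-$.

*Proof:* 1) The open set $\{\|E\|<\sigma_k\}$, a spectral-norm version of the deficiency margin in [15], is forward invariant by Lemma 1. Its equilibria are exactly the minimizers. On this set $U_k^TX$ is invertible, because a unit vector $u\in\operatorname{col}U_k$ with $u^TX=0$ would give $\|u^TE\|\ge\sigma_k$. The claim follows.

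2\) The imbalance of (4) is $\mu(C)=C^TC-C^{-1}\Sigma_k^2C^{-T}$. Its derivative in the direction $CS$, with $S=S^T$, is $SZ^TZ+Z^TZS$. Thus $\mu$ is a submersion.

The identity $\|\Sigma_k\|_F^2=\|X^TX\|_F^2-\operatorname{tr}(BX^TX)$ bounds $X$, and hence $Y$, in terms of $B$. Thus $\mu$ is proper. By Ehresmann's theorem, a proper submersion is a fiber bundle, and this bundle is trivial because its base is a vector space. Therefore $\mathcal M_B\cong\mu^{-1}(0)=\Sigma_k^{1/2}O(k)$, with one component for each sign of $\det C$.

At $C=\Sigma_k^{1/2}$, pass to singular vector coordinates. Split $\xi$ and $\eta$ into their first $k$ rows and the remaining rows. Then (2) is at least

$$\|\xi_1\Sigma_k^{1/2}+\Sigma_k^{1/2}\eta_1^T\|_F^2+(\sigma_k-\sigma_{k+1})(\|\xi_2\|_F^2+\|\eta_2\|_F^2).$$

The kernel of the Hessian is therefore the $k^2$-dimensional kernel of the derivative of $Z\mapsto XY^T$. The $GL(k)$ symmetry of the objective extends this to every minimizer.

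The stable subspace $E^s$ is the orthogonal complement of this kernel. It is tangent to $\mathcal S_B^\circ$, since the kernel contains all normal vectors $JZS$. Counting dimensions gives $T\mathcal S_B^\circ=T\mathcal M_B\oplus E^s$. Hence $\mathcal M_B$ is normally hyperbolic and attracting.

The derivative of $Z\mapsto XY^T$ identifies each $E^s$ with one fixed space, the tangent space to the rank-$k$ matrices at $U_k\Sigma_kV_k^T$. The stable bundle is thus trivial. We slow down the flow away from $\mathcal M_B$ to make it complete, and apply [19].

3\) This follows from Theorem 1, since $k\le r$. ■

### B. An explicit determinant test

For $b\in\mathbb R$, define

$$a_i:=\sqrt{\sigma_i^2+b^2/4},\qquad\alpha_i:=\sqrt{a_i+b/2},\qquad\beta_i:=\sqrt{a_i-b/2},\qquad g:=a_k-a_{k+1}.$$

Let $Q_b$ have columns $[\alpha_iu_i^T\ \ \beta_iv_i^T]^T/\sqrt{2a_i}$ for $i\le k$. These are orthonormal eigenvectors of $A_b$ with eigenvalues $a_i$. All other eigenvalues of $A_b$ are at most $a_{k+1}$.

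*Theorem 3:* Let Assumption 1 hold, let $Z_0\in\mathcal S_B$, and let $b\in\mathbb R$. If

$$\sigma_{\min}(Q_b^TZ_0)>\frac{2(\|Z_0\|^2+2\sigma_1)}{g^{3/2}}\,\|B-bI\|,\tag{5}$$

then $Z_0\in\mathcal R_B^\pm$, where $\pm$ is the sign of $\det(Q_b^TZ_0)$. For $B=bI$, the test is exact:

$$\mathcal R_{bI}^\pm=\mathcal S_{bI}\cap\{Z\mid\pm\det(Q_b^TZ)>0\}.\tag{6}$$

*Proof:* Write $Q=Q_b$, $\delta=\|B-bI\|$, and $\eta=\sigma_{\min}(Q^TZ_0)$. With $R$ as in Lemma 1, set

$$\kappa:=\frac{\eta^2}{2R^2}\le\frac12,\qquad c:=\frac{g\kappa}2,\qquad L:=QQ^T-\kappa(I-QQ^T),\qquad N:=Z^TLZ-cI.$$

Since $g\le\sigma_1\le R^2/2$, we have $c\le\eta^2/8$. Hence $N(0)\succeq(\eta^2/2-c)I\succ0$.

Suppose that $N$ becomes singular. At the first such time, take a unit vector $v$ with $Nv=0$. Then $v^T\dot Nv\le0$. Put $z=Zv$ and $s=\|Q^Tz\|$, so that

$$s^2=c+\kappa\|(I-QQ^T)z\|^2.$$

This identity gives $z^TLA_bz\ge gs^2$, $\ c\|z\|^2\le\frac34gs^2$, and $\|Lz\|^2\le\frac32s^2$. By (1),

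$$v^T\dot Nv=2z^TLA_bz-c\|z\|^2+z^TLJZ(B-bI)v\ \ge\ \tfrac54s\,(gs-\delta R).$$

But $gs\ge g\sqrt c=g^{3/2}\eta/(2R)>\delta R$ by (5), a contradiction. Thus $\sigma_{\min}(Q^TZ(t))\ge\sqrt c$ for all $t$. At the limit, $\det(Q^T\bar Z)$ is nonzero and has its initial sign.

If $\bar Z$ were not a minimizer, $\bar E$ and $M$ would share a singular triple $(\sigma,u,v)$ with $\sigma\ge\sigma_k$. The corresponding eigenvector of $A_b$ would lie in $\operatorname{col}Q$ and be orthogonal to $\operatorname{col}\bar Z$. This is impossible, so $\bar Z$ is a minimizer.

At any minimizer (4), $Q^TZ=D_1(CC^T+D_2)C^{-T}$ with positive diagonal matrices $D_1,D_2$. Its determinant is nonzero and has the sign of $\det C$. This proves the first claim.

For $B=bI$, (1) gives

$$\tfrac d{dt}\det(Q^TZ)=\Big(\textstyle\sum_{i\le k}a_i-\tfrac12\|Z\|_F^2\Big)\det(Q^TZ).$$

A trajectory that starts with zero determinant keeps it, and so cannot converge to a minimizer. This proves (6). ■

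For $k=1$, every imbalance is scalar and $Q_b$ is a normalized minimizer. Thus (6) recovers [1, Theorem 4].

### C. Limits of exact formulas

A set is *semianalytic* if, near every point of the ambient space, membership is decided by the signs of finitely many real-analytic functions. The sets in (6) are examples.

*Assumption 2:* $\sigma_1>\sigma_k>\sigma_{k+1}>\sigma_r$.

This holds for almost every $M$ when $2\le k\le\min(m,n)-2$. We show that, under this assumption, $\mathcal R_B^\pm$ is not semianalytic for any nonscalar $B$.

Orthogonal changes of variables make $M$ and $B$ diagonal, with $b_1\ne b_2$ and $|b_1|\ge|b_2|$. For $j\ge3$, fix column $j$ of $Z$ at a rank-one equilibrium point for $\sigma_{j-1}$ with imbalance $b_j$. Restrict the first two columns of $X$ and $Y$ to rows $1,k,k+1,r$. This affine subspace is invariant, so it suffices to treat

$$k=2,\qquad B=\operatorname{diag}(b_1,b_2),\qquad M=\operatorname{diag}(s_1,\dots,s_4),\quad s_1>\dots>s_4>0.$$

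We construct a curve of saddles in $\mathcal S_B$. Let

$$F:=\begin{bmatrix}\kappa_1&\phi\\\phi&\kappa_2\end{bmatrix}+\frac B2,\qquad G:=F-B.$$

The implicit function theorem gives even analytic functions $\kappa_j(\phi)$, with $\kappa_j(0)=(s_{j+2}^2+b_j^2/4)^{1/2}$, for which $FG$ has eigenvalues $s_3^2,s_4^2$. Let $O(\phi)$ be the rotation near $I$ such that $OF^{1/2}GF^{1/2}O^T$ is diagonal. Then

$$\bar X(\phi)=\begin{bmatrix}0\\OF^{1/2}\end{bmatrix},\qquad\bar Y(\phi)=\begin{bmatrix}0\\\operatorname{diag}(s_3,s_4)\,OF^{-1/2}\end{bmatrix}$$

is an equilibrium point with Gram matrices $F$ and $G$.

The linearization is negative semidefinite on rows 3 and 4. On row $i\in\{1,2\}$ it equals $H(s_i)$, where

$$H(s):=\begin{bmatrix}-G&sI\\sI&-F\end{bmatrix}.$$

At $\phi=0$, there is one positive eigenvalue $(s_i^2+b_j^2/4)^{1/2}-\kappa_j$ for each entry $(i,j)$ with $i,j\le2$. Label the entries $(2,1),(1,1),(2,2),(1,2)$ by $1,2,3,4$. Since $|b_1|\ge|b_2|$, the eigenvalue $\lambda_1$ is strictly the smallest and $\lambda_4$ is strictly the largest. Each is simple within its block. Hence the $\lambda_j(\phi)$ and their unit eigenvectors $e_j(\phi)$ are analytic. We choose $e_j(0)$ with nonnegative entries.

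*Lemma 4:* For all but countably many small $\phi$, the numbers $\lambda_1(\phi),\dots,\lambda_4(\phi)$ are linearly independent over $\mathbb Q$.

*Proof:* By analyticity, it suffices to exclude a nontrivial linear relation that holds for all $\phi$. Put $\tau=\kappa_1+\kappa_2$, $\bar b=(b_1+b_2)/2$, $\theta=s_3^2+s_4^2$, $d_F=\det F$, and $d_G=\det G$. The characteristic polynomial of $H(s)$ is

$$P_s(\lambda)=(\lambda^2+(\tau-\bar b)\lambda+d_G)(\lambda^2+(\tau+\bar b)\lambda+d_F)-s^2(2\lambda^2+2\tau\lambda+\theta)+s^4,$$

and

$$d_Fd_G=s_3^2s_4^2,\qquad d_F+d_G=\tau^2-\bar b^2+b_1b_2-\theta,\qquad d_F-d_G=\kappa_1b_2+\kappa_2b_1.$$

If $\tau$ were constant, then $d_F,d_G,\kappa_1,\kappa_2$ would all be constant, because $b_1\ne b_2$. This contradicts $d_F=F_{11}F_{22}-\phi^2$. The $\lambda_j$ are therefore algebraic functions of $\tau$, and a relation among them continues analytically to large real $\tau$.

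Exchanging $d_F$ with $d_G$ and $\bar b$ with $-\bar b$ if needed, we have $d_F\sim\tau^2$ and $d_G=O(\tau^{-2})$. Then $\tau^{-4}P_s(\tau x)\to x(x+1)(x^2+x+1)$. Let $\zeta_0(s),\zeta_1(s)$ be the corresponding real roots of $P_s$, and let $\zeta_\pm(s)$ be the conjugate pair. For each root,

$$\zeta(s)-\zeta(0)=-(1+o(1))\,P_s(\zeta(0))/P_0'(\zeta(0)).$$

Hence $\zeta_0(s)=O(\tau^{-3})$ and

$$\begin{aligned}\zeta_1(s)&=-\tau+\bar b+2\bar bs^2\tau^{-2}+o(\tau^{-2}),\\ \operatorname{Im}\zeta_+(s)&=\operatorname{Im}\zeta_+(0)-2s^2/(\sqrt3\,\tau)+o(\tau^{-1}).\end{aligned}\tag{7}$$

For $s\in\{s_1,s_2\}$, the value $P_s(0)=(s^2-s_3^2)(s^2-s_4^2)$ is a nonzero constant, and

$$-P_s(0)/\zeta_0(s)=P_0'(0)-2s^2\tau+O(\tau^{-1}),\qquad P_0'(0)\sim\tau^3.$$

Thus $\zeta_0(s_1)$ and $\zeta_0(s_2)$ are not proportional as functions of $\tau$.

The continued relation reads $\sum_{i=1}^2\sum_ac_{ia}\zeta_a(s_i)=0$. For each $i$, at most two coefficients are nonzero. Taking imaginary parts and using (7) with $s_1\neq s_2$ gives $c_{i+}=c_{i-}$.

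Substitute $\zeta_++\zeta_-=-2\tau-\zeta_0-\zeta_1$, and put $c'_{ia}=c_{ia}-c_{i+}$. The terms that grow with $\tau$ must cancel, which leaves

$$\sum_{i=1}^2\big[c'_{i0}\zeta_0(s_i)+c'_{i1}(\zeta_1(s_i)+\tau)\big]=0.$$

If $\bar b\ne0$, then (7) gives $c'_{i1}=0$, and nonproportionality gives $c'_{i0}=0$. For each $i$, all four coefficients are then equal, and hence zero.

If $\bar b=0$, then $P_s$ is a polynomial in $\lambda^2+\tau\lambda$, so $\zeta_0+\zeta_1=\zeta_++\zeta_-=-\tau$. Nonproportionality gives $c_{i0}=c_{i1}$. Two positive eigenvalues cannot sum to $-\tau$, so their continuations lie in different pairs. Each pair thus has a zero coefficient, and again all coefficients vanish. ■

The dynamics commute with sign changes of any row or column made simultaneously in $X$ and $Y$. We use three such symmetries. They act on $\phi$ and on the coordinates $p_j$ along $e_j$ as follows.

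| Symmetry | Negated in $X$ and $Y$ | Negated coordinates |
|---|---|---|
| $\gamma_1$ | row 1 | $p_2,p_4$ |
| $\gamma_2$ | row 2 | $p_1,p_3$ |
| $\gamma_3$ | rows 2 and 4, then column 2 | $\phi,p_1,p_4$ |

Call a monomial $p^\alpha$ *$j$-resonant* if $|\alpha|\ge2$ and $\alpha\cdot\lambda(0)=\lambda_j(0)$. The next lemma is an instance of the parameterization method [20]. We include the proof to keep track of the symmetries.

*Lemma 5:* For small $\phi$, there are a vector field $v_\phi$ on $\mathbb R^4$ and a map $K_\phi:\mathbb R^4\to\mathcal S_B$ with the following properties.

- Both are analytic in $(\phi,p)$ and equivariant under $\gamma_1,\gamma_2,\gamma_3$.
- $K_\phi(p)=\bar Z(\phi)+\sum_jp_je_j(\phi)+O(|p|^2)$, and $K_\phi$ maps trajectories of $v_\phi$ to trajectories of (GD).
- The $j$th component of $v_\phi$ is $\lambda_j(\phi)p_j$ plus a combination of $j$-resonant monomials.

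*Proof:* Let $f$ be the vector field of (GD). We solve $DK\,v=f(K)$ degree by degree. The coefficient of $p^\alpha$ gives

$$\big(\alpha\cdot\lambda(\phi)-Df(\bar Z(\phi))\big)K_\alpha+\textstyle\sum_jv^j_\alpha e_j=\text{terms determined by lower degrees}.$$

Require $K_\alpha\perp e_j$ if $p^\alpha$ is $j$-resonant, and $v_\alpha^j=0$ otherwise. The solution is then unique and analytic near $\phi=0$. There are finitely many resonances, so $v$ is a polynomial.

For small complex $(\phi,p)$, the flow of $v$ satisfies $|\Psi_tp|\le e^{\mu t}|p|$ for $t\le0$, with some $\mu>0$. Let $\Lambda$ be a local Lipschitz constant of $f$. Let $K^N$ be the truncation of $K$ at a degree $N$ with $(N+1)\mu>2\Lambda$. The map

$$\Delta\mapsto\int_{-\infty}^0\big[f(K^N+\Delta)-DK^Nv\big](\Psi_tp)\,dt$$

is a contraction on a ball of analytic functions in the norm $\sup|\Delta|/|p|^{N+1}$, provided the domain is small enough. Its fixed point gives $K=K^N+\Delta$. Uniqueness makes $K$ real and equivariant.

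The field $v$ is triangular with positive eigenvalues, so all its backward trajectories tend to zero. The forward flow therefore extends $K$ to $\mathbb R^4$. Conservation of the imbalance places its image in $\mathcal S_B$. ■

*Theorem 4:* Under Assumption 2, the regions $\mathcal R_B^\pm$ are semianalytic if and only if $B$ is a multiple of the identity.

*Proof:* Sufficiency follows from (6). For necessity, we work in the reduced problem above. Since $\gamma_1$ exchanges the two regions, we may suppose that both are semianalytic.

Set $\chi_\phi(p)=\pm1$ if $K_\phi(p)\in\mathcal R_B^\pm$, and $\chi_\phi(p)=0$ otherwise. By Theorem 2, nonzero values of $\chi$ persist under small changes of $(\phi,p)$.

*Two decoupled planes.* If $p_1=p_4=0$, then $K_0(p)$ is fixed by $\gamma_3$. Its columns are supported on rows $\{1,3\}$ and $\{2,4\}$, so they follow independent rank-one flows. By (6) with $k=1$, the signs of their limits are those of $\langle e_j,K_0(p)\rangle$ for $j=2,3$. On this plane, each of these functions is odd in $p_j$ and so equals $p_j(1+O(|p|))$.

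The same argument applies to the fixed plane of $\gamma_1\gamma_2\gamma_3$, where the limiting $C$ is antidiagonal. After rescaling $p$, we obtain

$$\chi_0(0,1,\pm1,0)=\pm1,\qquad\chi_0(1,0,0,\pm1)=\mp1.\tag{8}$$

*Linearizing coordinates.* Call $\phi$ generic if the conclusion of Lemma 4 holds. Differentiation along $v_\phi$ acts triangularly on the span of the $j$-resonant monomials, with diagonal entries $\alpha\cdot\lambda(\phi)$. For generic $\phi$, these differ from $\lambda_j(\phi)$. There is thus a unique polynomial $q_j$, equal to $p_j$ plus $j$-resonant terms, such that $\dot q_j=\lambda_jq_j$. By Cramer's rule, its coefficients are meromorphic in $\phi$.

The ordering of the eigenvalues and the symmetries give

$$q_1=p_1,\qquad q_2=p_2,\qquad q_3=p_3+g_\phi(p_1,p_2),\qquad q_4=p_4+h_\phi(p_1,p_2,p_3).$$

They also show that $h_\phi$ is odd in $p_2$ and that

$$g_{-\phi}=-g_\phi,\qquad h_{-\phi}(-p_1,p_2,p_3)=-h_\phi(p_1,p_2,p_3).\tag{9}$$

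*For generic $\phi$, the function $\chi_\phi$ is constant on each open $q$-orthant.* By semianalyticity, near the origin it is locally constant off the zeros of a nonzero analytic function $\sum_\alpha c_\alpha q^\alpha$. If it is not locally constant at a point $q$, the same holds along the backward trajectory of $q$. Hence

$$\textstyle\sum_\alpha c_\alpha q^\alpha e^{-t\alpha\cdot\lambda(\phi)}=0\quad\text{for all large }t.$$

The exponents are distinct and tend to infinity, so every $c_\alpha q^\alpha$ vanishes. Therefore some coordinate of $q$ is zero.

*The limit $\phi\to0$.* We let $\phi$ tend to zero through generic values.

Suppose that $h_\phi$ has a pole at $\phi=0$. Choose $(p_1,p_2,p_3)$ near $(1,0,0)$ so that the leading Laurent coefficient of $h_\phi$ is nonzero there and $q_1q_2q_3\ne0$ for small $\phi\neq0$. The points $(p_1,p_2,p_3,\pm1)$ then lie in the same open orthant. This contradicts (8). Hence $h_\phi\to h_0$, and by (9), $h_0$ is odd in $p_1$ as well as in $p_2$.

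Suppose next that $g_\phi$ has a pole. Fix a small $\epsilon>0$. Choose $(p_1,p_2)$ near $(0,1)$, with $p_1\ne0$, so that $|h_0(p_1,p_2,\pm1)|<\epsilon$ and the leading Laurent coefficient of $g_\phi$ is nonzero. The points $(p_1,p_2,\pm1,\epsilon)$ lie in the same open orthant, which again contradicts (8). By (9), $g_\phi\to0$.

The coordinates $q$ thus converge to a homeomorphism that fixes $(0,1,1,0)$ and $(1,0,0,1)$. Arbitrarily near each of these points, there is a point that lies in the positive $q$-orthant for all small $\phi$. By (8), $\chi_\phi$ takes both signs on that orthant, a contradiction. ■

## V. Concluding remarks

Under a spectral gap, the division of each level set into two regions of attraction holds at every rank and every imbalance. Almost everywhere convergence holds even without a gap, apart from one balanced square case. The separating hyperplane becomes the zero set of a determinant when the imbalance is scalar. In general, this determinant decides the outcome outside an explicit margin proportional to $\|B-bI\|$.

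For nonscalar $B$, test (5) is only sufficient, and Theorem 4 excludes an exact analytic test under Assumption 2. We have not determined the optimal margin in (5), nor whether Assumption 2 can be weakened.
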